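# Minimax Optimal Policy Gradient Method for Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Multi-Objective Reinforcement Learning (MORL), an agent collects $M$ returns and is judged by a non-linear function of them. When this function is concave and the map from policy parameters to returns has a Lipschitz local inverse, Guidobene, Benedetti, and Arapovic (2025) find an $\varepsilon$-optimal policy with $\tilde{\mathcal O}(M^5/\varepsilon^2)$ samples. We give a policy gradient method that needs $\mathcal O(M^3/\varepsilon^2)$ samples in expectation, and we prove that every algorithm needs $\Omega(M^3/\varepsilon^2)$. The two bounds also agree in the discount factor and in the Lipschitz constant of the inverse map. Our method does not require a differentiable scalarization, so it covers max-min fairness.

## Introduction

A controller that shares a resource among many users has one return per user, and a fair compromise is usually a concave function of these returns. Policy gradient methods can optimize such a function without enumerating states. Their cost depends on the accuracy $\varepsilon$ and on the number of objectives $M$, which may be large.

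Bai, Agarwal, and Aggarwal (2022) analyzed a plain policy gradient method for this problem. Guidobene, Benedetti, and Arapovic (2025), henceforth GBA, added the variance reduction of Zhang et al. (2021). Their algorithm, MO-TSIVR-PG, has sample complexity $\tilde{\mathcal O}(M^3/\varepsilon^3)$ for stationarity and $\tilde{\mathcal O}(M^5/\varepsilon^2)$ for global optimality. The global result rests on a local form of hidden convexity (see Fatkhullin, He, and Hu 2024).

Later work has concentrated on $\varepsilon$. Ganesh and Aggarwal (2026) obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ for smooth concave MORL with a non-degenerate Fisher matrix, up to an approximation error, and do not state the dependence of this rate on $M$. Tyurin et al. (2026) report an $\tilde{\mathcal O}(\varepsilon^{-2})$ rate for unconstrained hidden convex problems. It needs unbiased subgradients and contains the cube of the condition number of the hidden map.

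For a single objective, Cesani, Papini, and Restelli (2026) prove upper and lower bounds of order $\varepsilon^{-2}$ under gradient domination. Their upper bound is cubic in the domination constant, and their lower bound does not involve it. In our setting the corresponding constant has order $\sqrt M$ and the scalarized rewards have order $M$. Substituting these orders leaves a gap between $M^2$ and $M^{7/2}$, even for linear scalarizations. We show that the correct order is $M^3$.

**Main results.**

- We propose MO-APL-PG, which finds an $\varepsilon$-optimal policy with $\mathcal O(M^3/\varepsilon^2)$ samples (Theorem 2). This improves Theorem 4 of GBA by a factor $M^2$ and removes their smoothness assumption on the scalarization.
- We prove a matching lower bound, for arbitrary algorithms, on instances that satisfy all the assumptions of GBA (Theorem 4).
- If the return map is not locally injective, a case GBA do not cover, the same method needs $\mathcal O(M^{7/2}/\varepsilon^2)$ samples (Theorem 3).
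- We show that the exponent of $M$ in GBA's stationarity bound cannot be lowered (Theorem 1).

## Problem Formulation

**Problem Setting**

Let $(\mathcal S,\mathcal A,\mathbb P,\mathbf r,\gamma,\rho)$ be a finite discounted MDP with rewards $\mathbf r(s,a)\in\mathbb R^M$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$ with non-empty interior. The vector of returns is

$$\mathbf J(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\,\mathbf r(s_t,a_t)\Big],$$

and $D\mathbf J(\theta)\in\mathbb R^{M\times d}$ is its Jacobian. The learner draws trajectories starting from $\rho$. Its *sample complexity* is the expected total number of steps.

The tangent cone $\mathcal T_\Theta(\theta)$ is the closed cone generated by $\Theta-\theta$. The normal cone $\mathcal N_\Theta(\theta)$ consists of the vectors $n$ with $\langle n,v\rangle\le0$ for all $v\in\mathcal T_\Theta(\theta)$. Unmarked norms are Euclidean or operator norms.

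**Problem Goal**

Let $\Omega=[0,\frac1{1-\gamma}]^M$. Given a known $f:\Omega\to\mathbb R$, the goal is to maximize $F(\theta)=f(\mathbf J(\theta))$ over $\Theta$. For the global results we fix a maximizer $\theta^*$ and write $\mathbf J^*=\mathbf J(\theta^*)$ and $F^*=F(\theta^*)$.

**Assumptions**

**Assumption 1.** All rewards lie in $[0,1]^M$.

**Assumption 2.** On an open set containing $\Theta$, each $\log\pi_\theta(a|s)$ is twice differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le S$.

**Assumption 3.** The function $f$ is concave, and $|f(x)-f(y)|\le C\|x-y\|_1$ on $\Omega$.

GBA assume that $f$ is concave and has $L_f$-Lipschitz partial derivatives, bounded by $C$. This implies Assumption 3, which also admits $f(x)=\min_k x_k$.

**Assumption 4.** There is $l>0$ such that, for every $\theta\in\Theta$:

(a) some $v\in\mathcal T_\Theta(\theta)$ satisfies $D\mathbf J(\theta)v=\mathbf J^*-\mathbf J(\theta)$ and $\|v\|\le l\sqrt M/(1-\gamma)$;

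(b) $\|D\mathbf J(\theta)u\|\ge\|u\|/l$ for all $u\in\mathbb R^d$.

Assumption 5 of GBA asks that $\mathbf J$ map a neighborhood $\mathcal U_\theta$ of each $\theta$ in $\Theta$ bijectively onto a set $\mathcal V_{\mathbf J(\theta)}$, with an $l$-Lipschitz inverse. It also asks that $(1-t)\mathbf J(\theta)+t\mathbf J^*\in\mathcal V_{\mathbf J(\theta)}$ for all $t\le\bar\varepsilon$. (The membership is missing from their printed statement but is used in their Lemma F.1.)

**Lemma 1.** Under Assumptions 1 and 2, Assumption 5 of GBA implies Assumption 4 with the same $l$.

We allow $\Theta=\mathbb R^d$, but Appendix B shows that GBA's assumptions then force $F$ to be constant. It is therefore necessary to handle the boundary of $\Theta$.

We use the constants

$$R=\frac{\sqrt M}{1-\gamma},\qquad K=C\sqrt M,\qquad V=KR,\qquad \kappa^2=\frac{3(G^2+S)}{1-\gamma},\qquad \chi=l\kappa R .$$

Then $\Omega$ has diameter $R$, the function $f$ is $K$-Lipschitz, and $F^*-F\le V$. We take $\chi\ge1$. This follows from Assumption 4(b) and Lemma 2 below, and otherwise we enlarge $l$. We extend $f$ to $\mathbb R^M$ by $z\mapsto\max_{x\in\Omega}\{f(x)-K\|x-z\|\}$, which is concave and $K$-Lipschitz.

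## Multi-Objective Anchored Prox-Linear Policy Gradient

### Estimators

Each trajectory $\tau$ has an independent random length $H$, with $\Pr[H=k]=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. Define

$$\mathbf J(\tau)=\frac{\mathbf r(s_{H-1},a_{H-1})}{1-\gamma},\qquad \sigma(\tau|\theta)=\sum_{t<H}\nabla\log\pi_\theta(a_t|s_t),\qquad A(\tau|\theta)=\mathbf J(\tau)\,\sigma(\tau|\theta)^\top .$$

The routine $\mathrm{Batch}(\theta)$ returns the averages of $\mathbf J(\tau)$ and $A(\tau|\theta)$ over $N$ fresh trajectories of $\pi_\theta$. The first average lies in $\Omega$.

For changes of the Jacobian we use the Hessian-aided estimator of Shen et al. (2019). Draw $\vartheta$ uniformly from the segment $[\theta,\theta+u]$, draw one trajectory of $\pi_\vartheta$, and set

$$Y(\theta,u)=\mathbf J(\tau)\,\big[(\sigma\sigma^\top+\nabla\sigma)u\big]^\top,\qquad \sigma=\sigma(\tau|\vartheta).$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\theta,\theta+u\in\Theta$. The estimators $\mathbf J(\tau)$, $A(\tau|\theta)$ and $Y(\theta,u)$ are unbiased for $\mathbf J(\theta)$, $D\mathbf J(\theta)$ and $D\mathbf J(\theta+u)-D\mathbf J(\theta)$, respectively. Moreover,

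$$\|\mathbf J(\tau)\|\le R,\qquad \mathbb E\|A(\tau|\theta)\|_F^2\le\kappa^2R^2,\qquad \mathbb E\|Y(\theta,u)\|_F^2\le\kappa^4R^2\|u\|^2 .$$

In particular, $D\mathbf J$ is $\kappa^2R$-Lipschitz on $\Theta$ in Frobenius norm.

### Algorithms

For a batch size $N$, put

$$\xi=\frac{V}{\sqrt N},\qquad \eta=\frac1{4\kappa^2N\xi},\qquad \lambda=256\,l^2\kappa^2\xi .$$

We write $\partial$ for the superdifferential, and we drop the epoch index $i$ when it is clear.

---

**Algorithm 1: One stage**

**Input:** $\theta_0^0\in\Theta$, batch size $N$, number of epochs $T$.

Set $(z_0^0,A_0^0)=\mathrm{Batch}(\theta_0^0)$ and $y^0=z_0^0$. For $i=0,\dots,T-1$:

1. Let $\psi_i(z)=f(z)-\frac\lambda2\|z-y^i\|^2$. Draw an independent $m\ge1$ with $\Pr[m=k]=\frac1N(1-\frac1N)^{k-1}$.
2. For $j=0,\dots,m-1$, compute
$$u_j=\arg\max_{u\in\Theta-\theta_j}\Big\{\psi_i(z_j+A_ju)-\frac{\|u\|^2}{2\eta}\Big\},$$
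$$\theta_{j+1}=\theta_j+u_j,\qquad z_{j+1}=z_j+A_ju_j,\qquad A_{j+1}=A_j+Y(\theta_j,u_j).$$
3. Take $w\in\partial\psi_i(z_m)$ such that $A_{m-1}^\top w-u_{m-1}/\eta\in\mathcal N_\Theta(\theta_m)$.
4. Set $\theta_0^{i+1}=\theta_m$ and $(z_0^{i+1},A_0^{i+1})=\mathrm{Batch}(\theta_m)$.
5. Let $B^i$ be the pseudoinverse of $A_{m-1}$ if $\|A_{m-1}u\|\ge\|u\|/(2l)$ for all $u$. Otherwise let $B^i=0$.
6. Set
$$g^i=(A_0^{i+1}-A_{m-1})^\top w+\frac{u_{m-1}}\eta,\qquad y^{i+1}=\mathbf{Proj}_\Omega\Big(z_0^{i+1}+\frac{(B^i)^\top g^i}{\lambda}\Big).$$

**Output:** a uniformly random element of $\{\theta_0^1,\dots,\theta_0^T\}$.

---

**Algorithm 2: MO-APL-PG**

**Input:** $\tilde\theta_0\in\Theta$, number of epochs $T$, batch sizes $N_1,\dots,N_L$.

For $p=1,\dots,L$, let $\tilde\theta_p$ be the output of Algorithm 1 on $(\tilde\theta_{p-1},N_p,T)$. Return $\tilde\theta_L$.

---

The vector $w$ in step 3 exists by the optimality condition of the last subproblem, since $\psi_i$ is finite and concave. Step 5 guarantees $\|B^i\|\le2l$.

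Two features distinguish the method from MO-TSIVR-PG.

1. **Only $\mathbf J$ is linearized.** An error in the estimated returns then costs a multiple of $K$, and the curvature of $f$ plays no role. Such prox-linear steps were combined with recursive variance reduction by Tran-Dinh, Pham, and Nguyen (2020) and by Zhang and Xiao (2020). The geometric epoch length comes from Lei and Jordan (2017).

2. **The gradient residual moves an anchor $y^i$ in the space of returns.** A gradient domination argument would charge a residual $g$ the amount $lR\|g\|$, of order $\chi\xi$. Step 6 makes this first-order term telescope and leaves $l^2\|g\|^2/\lambda$, of order $\xi$. This is what lowers $M^{7/2}$ to $M^3$. The step is a stochastic relative of the hybrid proximal extragradient step of Solodov and Svaiter (1999). Sakos et al. (2023) also use a Jacobian pseudoinverse to move in a hidden space, but their Jacobian is known.

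## Analysis and Sample Efficiency of MO-APL-PG

### Bounding the Variance

All errors in epoch $i$ are controlled by

$$W_i=1+\kappa^2N\;\mathbb E\sum_{j<m}\|u_j\|^2 .$$

**Lemma 3.** Let Assumptions 1–3 hold and let $N\ge2^{16}\chi^4$. Then $W_i$ is finite, every batch satisfies $K\,\mathbb E\|z_0-\mathbf J(\theta_0)\|\le\xi$, and in epoch $i$:

(i) $\mathbb E\|A_{m-1}-D\mathbf J(\theta_m)\|_F^2\le2\kappa^2R^2W_i/N$;

(ii) $K\,\mathbb E\|z_m-\mathbf J(\theta_m)\|\le2\xi W_i$;

(iii) $\mathbb E\|g^i\|^2\le128\kappa^2\xi^2W_i$ and $\frac1{2\lambda}\mathbb E\|(B^i)^\top g^i\|^2\le\xi W_i$.

**Lemma 4.** Under the same conditions, with $\Delta=F^*-F(\theta_0^0)$,

$$\xi\sum_{i<T}W_i\le\Delta+5T\xi .$$

### Stationary Convergence

Theorem 2 of GBA concerns smooth, possibly non-concave $f$, and treats the initial gap as a constant. Its factor $M^3$ is necessary.

**Theorem 1.** Let $M\ge4$ and $0<\varepsilon\le1/20$. There are two MDPs with $\gamma=1/2$, a common policy class on $\Theta=\mathbb R$, and a common $f$, with the following properties.

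- Assumptions 1 and 2 hold with $G=2$ and $S=4$.
- The partial derivatives of $f$ are bounded and Lipschitz with universal constants, and $\sup F-\inf F\le1$.
- Any algorithm with $\mathbb E|F'(\theta_{out})|\le\varepsilon$ on both MDPs has sample complexity $\Omega(M^3/\varepsilon^2)$ on one of them.

Hence no bound $\tilde{\mathcal O}(M^a/\varepsilon^b)$ with $a<3$ is possible for stationarity.

### Global Convergence

The effect of the anchor is the following telescoping inequality.

**Lemma 5.** Let Assumptions 1–3 and 4(a) hold and let $N\ge2^{16}\chi^4$. Put $\iota=0$ if Assumption 4(b) holds, and $\iota=1$ otherwise. Then

$$\mathbb E[F^*-F(\theta_0^{i+1})]\le\frac\lambda2\,\mathbb E\big[\|y^i-\mathbf J^*\|^2-\|y^{i+1}-\mathbf J^*\|^2\big]+(9+12\iota\chi)\,\xi W_i .$$

We state the rates for accuracies below

$$\varepsilon_0=\frac V{\chi^2}=\frac{C(1-\gamma)^2}{3l^2(G^2+S)},$$

a threshold that does not depend on $M$. For larger $\varepsilon$, run the method with accuracy $\varepsilon_0$.

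**Theorem 2.** Let Assumptions 1–4 hold and let $0<\varepsilon\le\varepsilon_0$. Set

$$T=\lceil128\chi^2\rceil,\qquad L=\Big\lceil\frac{\ln(2V/\varepsilon)}{\ln(4\chi^2)}\Big\rceil,\qquad N_p=\Big\lceil\max\big\{2^{16}\chi^4,\;4^{p-L}(200V/\varepsilon)^2\big\}\Big\rceil .$$

Then Algorithm 2 satisfies $\mathbb E[F^*-F(\tilde\theta_L)]\le\varepsilon$, and its sample complexity is at most a universal constant times

$$\frac{C^2l^2(G^2+S)}{(1-\gamma)^6}\cdot\frac{M^3}{\varepsilon^2}.$$

Assumption 4(b), like Assumption 5 of GBA, forces $d\le M$. The next result allows any number of parameters.

**Theorem 3.** Let Assumptions 1–3 and 4(a) hold and let $0<\varepsilon\le\varepsilon_0$. Set

$$T=\lceil128\chi\rceil,\qquad L=\lceil\log_4(2V/\varepsilon)\rceil,\qquad N_p=\Big\lceil\max\big\{2^{16}\chi^4,\;4^{p-L}(424\chi V/\varepsilon)^2\big\}\Big\rceil .$$

Then Algorithm 2 satisfies $\mathbb E[F^*-F(\tilde\theta_L)]\le\varepsilon$ with sample complexity $\mathcal O\big(\frac{\chi^3V^2}{(1-\gamma)\varepsilon^2}\big)$. For fixed $C,l,G,S,\gamma$, this is $\mathcal O(M^{7/2}/\varepsilon^2)$.

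Both theorems also hold with a deterministic sample budget, at the cost of logarithmic factors (Appendix F.1).

In the lower bound, the learner knows everything except the transition kernel and may choose its actions arbitrarily.

**Theorem 4.** Let $\gamma\ge1/2$, $S\ge G^2$ and $0<\varepsilon\le V/1024$. Suppose that $Q=lG\sqrt M/(1-\gamma)^{3/2}$ satisfies $160\le Q\le80M$. There are a policy class, a linear $f$ and a finite family of MDPs that satisfy our Assumptions 1–4 and Assumptions 1–5 of GBA, with the following property. Any algorithm whose output $\theta_{out}\in\Theta$ has $\mathbb E[F^*-F(\theta_{out})]\le\varepsilon$ on every member has, on some member, sample complexity at least a positive universal constant times

$$\frac{C^2l^2G^2}{(1-\gamma)^6}\cdot\frac{M^3}{\varepsilon^2}.$$

For fixed $l,G,\gamma$, the condition on $Q$ holds for all large $M$. It also gives $\varepsilon_0\le V/1024$, because $\chi\ge Q$. Thus, when $S=G^2$, Theorems 2 and 4 determine the minimax sample complexity in this range up to a universal constant, for every $\varepsilon\le\varepsilon_0$.

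## Conclusion

Under the assumptions of GBA, an $\varepsilon$-optimal policy costs order $M^3/\varepsilon^2$ samples, and non-smooth concave scalarizations are no harder than linear ones in the worst case. The result concerns samples only. Each step of our method solves a convex program and stores an $M\times d$ matrix. We have not optimized the constants or run experiments.

Two questions remain open. One is whether $M^{7/2}$ is optimal without Assumption 4(b). The other is the exponent of $\varepsilon$ for stationarity, where Paczolay et al. (2026) prove an $\varepsilon^{-3}$ lower bound in a black-box model.

# Appendix

## A Proofs of Lemmas 1 and 2

We begin with Lemma 2, whose proof does not use Lemma 1.

*Proof of Lemma 2.* The law of $H$ gives $\mathbb E\,\mathbf J(\tau)=\mathbf J(\theta)$, and $\|\mathbf J(\tau)\|\le R$ by Assumption 1. The probability $p_\theta(\tau)$ of a trajectory satisfies

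$$\nabla p_\theta=p_\theta\,\sigma,\qquad \nabla^2p_\theta=p_\theta\,(\sigma\sigma^\top+\nabla\sigma).$$

There are finitely many trajectories of each length, the factors multiplying $p_\theta$ grow polynomially in $H$, and $H$ has geometric tails. We may therefore differentiate termwise. The first identity shows that $A$ is unbiased. The second, integrated along $[\theta,\theta+u]$, shows that $Y$ is unbiased.

Let $\sigma_k$ be the sum of the first $k$ scores. It is a martingale with increments $\zeta_k$ of norm at most $G$, so $\mathbb E\|\sigma_k\|^2\le kG^2$. Hence $\mathbb E\|A\|_F^2\le R^2G^2/(1-\gamma)\le\kappa^2R^2$.

Squaring the inequality $\|\sigma_{k+1}\|^2\le\|\sigma_k\|^2+2\langle\sigma_k,\zeta_k\rangle+G^2$ and taking expectations gives

$$\mathbb E\|\sigma_{k+1}\|^4\le\mathbb E\|\sigma_k\|^4+(6k+1)G^4 .$$

So $\mathbb E\|\sigma_k\|^4\le3k^2G^4$. Given $H=k$, the $L^2$ norm of $(\sigma\sigma^\top+\nabla\sigma)u$ is therefore at most $k(\sqrt3G^2+S)\|u\|$. Since $\mathbb EH^2\le2/(1-\gamma)^2$, the bound on $Y$ follows. Jensen's inequality gives the Lipschitz bound. □

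*Proof of Lemma 1.* For small $t>0$, let $\theta_t\in\mathcal U_\theta$ be the preimage of $(1-t)\mathbf J(\theta)+t\mathbf J^*$. The vectors $(\theta_t-\theta)/t$ lie in $\mathcal T_\Theta(\theta)$ and have norm at most $l\|\mathbf J^*-\mathbf J(\theta)\|\le lR$. Any limit point as $t\to0$ satisfies (a).

If $\theta$ is interior, then $\|\mathbf J(\theta+tu)-\mathbf J(\theta)\|\ge t\|u\|/l$ for small $t$, which gives (b). The interior of $\Theta$ is dense in $\Theta$ and $D\mathbf J$ is continuous, so (b) holds on all of $\Theta$. □

## B Auxiliary Lemmas

**Lemma B.1.** Under the conditions of Lemma 3, we have $\lambda R\le K$ and $\|w\|\le4K$, and

$$\psi_i(z_{j+1})\ge\psi_i(z_j)+\|u_j\|^2/\eta .\tag{1}$$

Moreover, $\sum_{j<m}\|u_j\|^2$ is bounded by a deterministic constant.

*Proof.* First, $\lambda R/K=256\chi^2/\sqrt N\le1$. The subproblem in step 2 is $\frac1\eta$-strongly concave and $u=0$ is feasible, which gives (1).

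Let $a=\|z_m-y^i\|$ and $b=\|z_0-y^i\|\le R$. By (1), $\psi_i(z_m)\ge\psi_i(z_0)$, so

$$\tfrac\lambda2(a^2-b^2)\le f(z_m)-f(z_0)\le K(a+b).$$

Thus $\lambda a\le\lambda b+2K\le3K$, and $\|w\|\le K+\lambda a\le4K$. Finally, summing (1) gives $\sum_{j<m}\|u_j\|^2/\eta\le K(a+b)+\lambda b^2/2$, which is bounded. □

**Lemma B.2.** Suppose two MDPs differ only in their transitions into absorbing states, and the KL divergence of each such transition is at most $k_0$. If an algorithm makes $\bar n$ such transitions in expectation on the first MDP, then the laws of its output on the two MDPs are within total variation distance $\sqrt{\bar nk_0/2}$.

*Proof.* By the chain rule, the divergence between the laws of the whole interaction is the expected sum of the divergences of the observed transitions. This is at most $\bar nk_0$. Apply data processing and Pinsker's inequality. □

We use Lemma B.2 with the standard estimate

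$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{2}$$

**The case $\Theta=\mathbb R^d$.** Under GBA's assumptions $F$ is differentiable, and Lemma 1 and concavity give $F^*-F(\theta)\le lR\|\nabla F(\theta)\|$. Since $F$ is bounded, the minimizers $\theta_k$ of $F(\theta)+\|\theta\|^2/k$ over $\mathbb R^d$ satisfy $F(\theta_k)\to\inf F$ and $\nabla F(\theta_k)\to0$. Hence $\inf F=F^*$, and $F$ is constant.

## C Bounding the Variance

*Proof of Lemma 3.* Finiteness of $W_i$ follows from Lemma B.1. By Lemma 2, every batch satisfies $\mathbb E\|z_0-\mathbf J(\theta_0)\|\le R/\sqrt N=\xi/K$.

Fix an epoch and write $U=\mathbb E\sum_{j<m}\|u_j\|^2=(W_i-1)/(\kappa^2N)$. Regard the inner loop as running forever, independently of $m$. Since $\Pr[m=j+1]=\Pr[m>j]/N$, every non-negative sequence $(X_j)$ independent of $m$ satisfies

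$$\mathbb E\sum_{j<m}X_j=N\,\mathbb EX_{m-1}.\tag{3}$$

Let $\delta_j=\|A_j-D\mathbf J(\theta_j)\|_F$. The increments of $A_j-D\mathbf J(\theta_j)$ have mean zero given the past, so Lemma 2 gives

$$\mathbb E\delta_j^2\le\frac{\kappa^2R^2}N+\kappa^4R^2\sum_{k<j}\mathbb E\|u_k\|^2 .$$

Averaging over the independent index $j=m-1$, we obtain

$$\mathbb E\delta_{m-1}^2+\kappa^4R^2\,\mathbb E\|u_{m-1}\|^2\le\frac{\kappa^2R^2}{N}+\kappa^4R^2U=\frac{\kappa^2R^2W_i}N.\tag{4}$$

(i) By Lemma 2, $\|A_{m-1}-D\mathbf J(\theta_m)\|_F\le\delta_{m-1}+\kappa^2R\|u_{m-1}\|$. Square and apply (4).

(ii) The update of $z_j$ and the Lipschitz bound on $D\mathbf J$ give

$$\|z_m-\mathbf J(\theta_m)\|\le\|z_0-\mathbf J(\theta_0)\|+\sum_{j<m}\delta_j\|u_j\|+\frac{\kappa^2R}2\sum_{j<m}\|u_j\|^2 .$$

By Cauchy–Schwarz, (3) and (4), the middle term has expectation at most $(N\,\mathbb E\delta_{m-1}^2)^{1/2}U^{1/2}\le RW_i/\sqrt N$. The other two terms together have expectation at most

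$$\frac R{\sqrt N}+\frac{R(W_i-1)}{2N}\le\frac{RW_i}{\sqrt N}.$$

Multiplying by $K$ proves (ii).

(iii) The new batch is conditionally unbiased for $D\mathbf J(\theta_m)$. With (i), this gives $\mathbb E\|A_0^{i+1}-A_{m-1}\|_F^2\le3\kappa^2R^2W_i/N$. By (3),

$$\mathbb E\|u_{m-1}/\eta\|^2=\frac U{N\eta^2}\le16\kappa^2\xi^2W_i .$$

Since $\|w\|\le4K$,

$$\mathbb E\|g^i\|^2\le2\cdot16K^2\cdot\frac{3\kappa^2R^2W_i}N+32\kappa^2\xi^2W_i=128\kappa^2\xi^2W_i .$$

The last claim follows from $\|B^i\|\le2l$ and $\lambda=256l^2\kappa^2\xi$. □

## D Ascent Lemmas

*Proof of Lemma 4.* Sum (1) over epoch $i$ and use $\psi_i\le f$:

$$4\xi(W_i-1)=\frac1\eta\,\mathbb E\sum_{j<m}\|u_j\|^2\le\mathbb E[f(z_m)-f(z_0)]+\frac\lambda2\,\mathbb E\|z_0-y^i\|^2 .$$

Since $z_0\in\Omega$, step 6 gives $\|z_0-y^i\|\le\|(B^{i-1})^\top g^{i-1}\|/\lambda$ for $i\ge1$. By Lemma 3(iii), the last term is at most $\xi W_{i-1}$, where we set $W_{-1}=0$. Now replace $z_m$ and $z_0$ by the true returns, using the Lipschitz property of $f$ and Lemma 3:

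$$4\xi(W_i-1)\le\mathbb E[F(\theta_0^{i+1})-F(\theta_0^i)]+2\xi W_i+\xi+\xi W_{i-1}.$$

Summing over $i<T$ and rearranging proves the lemma. □

*Proof of Lemma 5.* Abbreviate $J=\mathbf J(\theta_m)$, $D=D\mathbf J(\theta_m)$, $A=A_{m-1}$, $B=B^i$ and $g=g^i$. Put $h=\mathbf J^*-J$ and $e=\|z_m-J\|$. Let $n=A^\top w-u_{m-1}/\eta$, which lies in $\mathcal N_\Theta(\theta_m)$ by step 3. Given everything that precedes the new batch, the mean of $g$ is

$$\bar g=D^\top w-n .$$

*Step 1: concavity.* The vector $q=w+\lambda(z_m-y^i)$ lies in $\partial f(z_m)$, so $\|q\|\le K$ and

$$F^*\le f(z_m)+\langle q,\mathbf J^*-z_m\rangle\le f(J)+\langle q,h\rangle+2Ke .$$

We have $\lambda\langle z_m-J,h\rangle\le\lambda Re\le Ke$ and $2\langle J-y^i,h\rangle\le\|y^i-\mathbf J^*\|^2-\|h\|^2$. Therefore

$$F^*-f(J)\le\langle w,h\rangle+\tfrac\lambda2\|y^i-\mathbf J^*\|^2-\tfrac\lambda2\|h\|^2+3Ke.\tag{5}$$

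*Step 2: passing to the space of returns.* Take $v$ from Assumption 4(a) at $\theta_m$. Then $Dv=h$, $\langle n,v\rangle\le0$ and $\|v\|\le lR$. Hence

$$\langle w,h\rangle=\langle\bar g+n,v\rangle\le\langle\bar g,v\rangle=\langle\bar g,Bh\rangle+\langle\bar g,(I-BD)v\rangle .$$

We claim that $\|I-BD\|\le2l\|A-D\|+\iota$. There are three cases.

- If $B$ is the pseudoinverse, then $BA=I$, so $I-BD=B(A-D)$.
- If $B=0$ and $\iota=1$, the claim is immediate.
- If $B=0$ and $\iota=0$, some unit vector $u$ has $\|Au\|<1/(2l)$ and $\|Du\|\ge1/l$. Then $2l\|A-D\|\ge1$.

Cauchy–Schwarz, the inequality $\mathbb E\|\bar g\|^2\le\mathbb E\|g\|^2$ and Lemma 3 now give

$$\begin{aligned}\mathbb E\langle w,h\rangle-\mathbb E\langle\bar g,Bh\rangle&\le lR\,\sqrt{128W_i}\,\kappa\xi\,\Big(2l\kappa R\sqrt{2W_i/N}+\iota\Big)\\&\le\Big(\frac{32\chi^2}{\sqrt N}+12\iota\chi\Big)\xi W_i\le\Big(\frac18+12\iota\chi\Big)\xi W_i.\end{aligned}\tag{6}$$

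*Step 3: the anchor.* Let $y'=\mathbf{Proj}_\Omega(J+B^\top g/\lambda)$. Since the projection is non-expansive,

$$\|y^{i+1}-y'\|\le\|z_0^{i+1}-J\|,\qquad \|y'-\mathbf J^*\|\le\|B^\top g/\lambda-h\| .$$

Both $y^{i+1}$ and $y'$ are within distance $R$ of $\mathbf J^*$, so their squared distances to $\mathbf J^*$ differ by at most $2R\|y^{i+1}-y'\|$. With $\lambda R\le K$, this gives

$$\tfrac\lambda2\|y^{i+1}-\mathbf J^*\|^2\le\tfrac\lambda2\|h\|^2-\langle g,Bh\rangle+\tfrac1{2\lambda}\|B^\top g\|^2+K\|z_0^{i+1}-J\| .$$

The vector $Bh$ is determined before the new batch is drawn, so $\mathbb E\langle g,Bh\rangle=\mathbb E\langle\bar g,Bh\rangle$. By Lemma 3 and $W_i\ge1$,

$$\mathbb E\big[\langle\bar g,Bh\rangle-\tfrac\lambda2\|h\|^2\big]\le-\tfrac\lambda2\,\mathbb E\|y^{i+1}-\mathbf J^*\|^2+2\xi W_i.\tag{7}$$

Take expectations in (5) and insert (6), (7) and $3K\,\mathbb Ee\le6\xi W_i$. The error terms add up to at most $(9+12\iota\chi)\xi W_i$. □

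## E Stationary Convergence

*Proof of Theorem 1.* Let $k=\lfloor\sqrt M/2\rfloor$ and $\alpha=10\varepsilon/k^3$, so that $k\alpha\le1/2$. Actions are pairs $a\in\{\pm1\}^2$, and

$$\pi_\theta(a|s)=\tfrac14\big(1+\tfrac{a_1}2\cos\theta\big)\big(1+\tfrac{a_2}2\sin\theta\big).$$

The logarithm of each bracket has first derivative at most $1$ and second derivative at most $2$ in absolute value. So Assumption 2 holds with $G=2$ and $S=4$.

From the initial state, action $a$ leads to the absorbing state $s=(a_1,a_2,Z_1,Z_2)$. Here $Z_1,Z_2$ are independent signs, with means $(e_1,e_2)=(\alpha,0)$ in the first MDP and $(0,\alpha)$ in the second. Choose four disjoint blocks of $k^2$ objectives. In an absorbing state, each objective in block $p$ pays $(1+s_p)/2$. All other rewards are zero.

For $z\in\Omega$, let $x_p(z)$ be twice the average of $z$ over block $p$, minus $1$. Since $\gamma=1/2$,

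$$x(\mathbf J(\theta))=\big(\tfrac12\cos\theta,\ \tfrac12\sin\theta,\ e_1,\ e_2\big).$$

Fix a smooth function $\phi$ on $\mathbb R^2$ that vanishes near the origin and equals $1$ on the circle of radius $1/2$. With $\omega$ the polar angle of $(x_1,x_2)$, define

$$f=k\,\phi(x_1,x_2)\,\big[\sin(kx_3)\sin(k\omega)-\sin(kx_4)\cos(k\omega)\big].$$

As a function of $x\in[-1,3]^4$, it is smooth, with first derivatives $\mathcal O(k^2)$ and second derivatives $\mathcal O(k^3)$. Each coordinate of $z$ enters at most one $x_p$, with coefficient $2/k^2$, and $\|x(z)-x(z')\|\le2\|z-z'\|/k$. So the partial derivatives of $f$ in $z$ are bounded and Lipschitz with universal constants.

The two objectives are

$$F_1(\theta)=k\sin(k\alpha)\sin(k\theta),\qquad F_2(\theta)=-k\sin(k\alpha)\cos(k\theta).$$

Each oscillates by at most $2k^2\alpha\le1$. For every $\theta$,

$$|F_1'(\theta)|+|F_2'(\theta)|\ge k^2\sin(k\alpha)\ge5\varepsilon .$$

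If the two output laws are at total variation distance $t$, then $\mathbb E_1|F_1'|+\mathbb E_2|F_2'|\ge5\varepsilon(1-t)$. Success on both MDPs therefore forces $t\ge3/5$. By (2), Lemma B.2 applies with $k_0=3\alpha^2$. It follows that $\bar n\ge6/(25\alpha^2)=\Omega(M^3/\varepsilon^2)$. □

## F Global Convergence

### F.1 Proofs of Theorems 2 and 3

Average Lemma 5 over $i<T$, apply Lemma 4, and use $\lambda R^2/2=128\chi^2\xi$. The output of Algorithm 1 satisfies

$$\mathbb E[F^*-F(\theta_{out})]\le\frac{128\chi^2\xi}T+(9+12\iota\chi)\Big(\frac\Delta T+5\xi\Big).\tag{8}$$

A stage uses $(2T+1)N$ trajectories in expectation, and their lengths are independent with mean $1/(1-\gamma)$. Write $\Delta_p=\mathbb E[F^*-F(\tilde\theta_p)]$ and $\xi_p=V/\sqrt{N_p}$. Put $x=\varepsilon_0/\varepsilon\ge1$, so that $V/\varepsilon=\chi^2x$.

*Proof of Theorem 2.* Here $\iota=0$ and $T\ge128\chi^2$. Applying (8) conditionally on $\tilde\theta_{p-1}$ gives

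$$\Delta_p\le\frac{\Delta_{p-1}}{4\chi^2}+46\,\xi_p .$$

Since $\Delta_0\le V$, $\chi\ge1$ and $\xi_p\le2^{L-p}\varepsilon/200$,

$$\Delta_L\le\frac V{(4\chi^2)^L}+\frac{46\varepsilon}{200}\sum_{p=1}^L2^{-(L-p)}\le\varepsilon .$$

Next, $L\le2+\ln x\le2x^2$, so $\sum_pN_p=\mathcal O(\chi^4x^2)=\mathcal O(V^2/\varepsilon^2)$. The sample complexity is therefore at most a universal constant times

$$\frac{\chi^2V^2}{(1-\gamma)\varepsilon^2}=\frac{3C^2l^2(G^2+S)M^3}{(1-\gamma)^6\varepsilon^2}.\qquad\square$$

*Proof of Theorem 3.* Now $9+12\iota\chi\le21\chi$ and $T\ge128\chi$, so (8) gives $\Delta_p\le\Delta_{p-1}/4+106\chi\xi_p$. Since $\xi_p\le2^{L-p}\varepsilon/(424\chi)$, the same summation gives $\Delta_L\le\varepsilon$. Also $L=\mathcal O(\chi^2x^2)$, so $\sum_pN_p=\mathcal O(\chi^2V^2/\varepsilon^2)$. Multiply by $(2T+1)/(1-\gamma)$. □

**A deterministic budget.** A geometric variable exceeds $t$ times its mean with probability at most $e^{1-t}$. Let $\bar n$ be the expected number of trajectory lengths and epoch lengths drawn, and take $t=1+\ln(\bar nV/\varepsilon)$. Stop and return $\tilde\theta_0$ if any of them exceeds $t$ times its mean. This has probability at most $\varepsilon/V$, so it adds at most $\varepsilon$ to the expected gap. The number of samples is then always at most $t^2$ times the expectation computed above.

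### F.2 Proof of Theorem 4

We use Assouad's hypercube argument, as in lower bounds for linear bandits (Dani, Hayes, and Kakade 2007; Shamir 2015). Some of the objectives serve only to make $\mathbf J$ invertible, and a majority vote over time produces the dependence on $\gamma$.

*Construction.* Let $\Gamma=1/(1-\gamma)\ge2$, and let $n$ be the largest odd integer not exceeding $\Gamma$. Then $n\ge\Gamma/3$ and $\gamma^n\ge1/4$. Set

$$d=\Big\lfloor\frac Q{160}\Big\rfloor,\qquad k=\Big\lfloor\frac M{2d}\Big\rfloor,\qquad \beta=\frac G{2\sqrt d},\qquad \alpha=\frac{256\varepsilon}V\le\frac14 .$$

The condition on $Q$ gives $Q/320\le d\le M/2$ and $k\ge M/(4d)$. Actions are vectors $a\in\{\pm1\}^d$, and

$$\pi_\theta(a|s)=\prod_{i=1}^d\frac{e^{\beta\theta_ia_i}}{2\cosh(\beta\theta_i)},\qquad \Theta=\Big\{\theta:\ |\tanh(\beta\theta_i)|\le\frac1{2\sqrt n}\text{ for all }i\Big\}.$$

The set $\Theta$ is a cube. The score has norm at most $2\beta\sqrt d=G$, and the Hessian of $\log\pi_\theta$ has norm at most $\beta^2\le S$.

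There is one MDP for each $\nu\in\{\pm1\}^d$. During the first $n$ steps, the state records the actions and all rewards are zero. Let $X\in\{\pm1\}^d$ be the coordinatewise majority of these $n$ actions. The process then enters the absorbing state $(X,Z)$, where

$$Z\sim\mathrm{Ber}\Big(\frac12+\frac\alpha d\langle\nu,X\rangle\Big).$$

In this state, for each $i\le d$, a block of $k$ objectives pays $(1+X_i)/2$. The remaining $M'=M-kd\ge M/2$ objectives pay $Z$. Let $f$ be $C$ times the sum of these last $M'$ coordinates. It is linear, with partial derivatives bounded by $C$.

*The inverse map.* Let $\varphi(t)$ be the expected majority of $n=2j+1$ independent signs of mean $t$. For $|t|\le1/(2\sqrt n)$,

$$\varphi'(t)=n\binom{2j}j4^{-j}(1-t^2)^j\ge n\cdot\frac1{\sqrt{2n}}\cdot\frac78\ge\frac{\sqrt n}2 .$$

So $\mu_i(\theta)=\mathbb EX_i=\varphi(\tanh\beta\theta_i)$ is an odd function of $\theta_i$. On $\Theta$ its derivative is at least

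$$\frac{\sqrt n}2\cdot\frac{3\beta}4\ge\frac G{10}\sqrt{\frac\Gamma d}.$$

The image $\mu(\Theta)$ is a cube $[-\bar\mu,\bar\mu]^d$ with $\bar\mu\ge1/4$. The vector $\mathbf J(\theta)$ is an affine function of $\mu(\theta)$, so $\mathbf J(\Theta)$ is convex. The first $kd$ objectives give

$$\|\mathbf J(\theta)-\mathbf J(\theta')\|\ge\frac{\gamma^n\Gamma\sqrt k}2\|\mu(\theta)-\mu(\theta')\|\ge\frac{G\sqrt M\,\Gamma^{3/2}}{160\,d}\|\theta-\theta'\|\ge\frac{\|\theta-\theta'\|}l .$$

Thus $\mathbf J$ is a bijection from $\Theta$ onto a convex set, with an $l$-Lipschitz inverse. Assumption 5 of GBA holds for any neighborhood radius $\delta$, with $\bar\varepsilon=\min\{1,\delta/(2lR)\}$. Assumption 4 follows from Lemma 1.

*The optimality gap.* In MDP $\nu$,

$$F^*-F(\theta)=CM'\gamma^n\Gamma\,\frac\alpha d\sum_{i=1}^d\big(\bar\mu-\nu_i\mu_i(\theta)\big)\ge\frac{8\varepsilon}d\,\#\{i:\nu_i\theta_i\le0\},\tag{9}$$

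where we used $CM'\gamma^n\Gamma\bar\mu\ge V/32$.

*Indistinguishability.* Suppose that, on every MDP of the family, the algorithm enters an absorbing state at most $d^2/(44\alpha^2)$ times in expectation. If $\nu$ and $\nu'$ differ only in coordinate $i$, the means of $Z$ differ by $2\alpha/d$ for every $X$. By (2), Lemma B.2 applies with $k_0=22\alpha^2/d^2$, so the output laws are within total variation distance $1/2$. Hence

$$\Pr\nolimits_\nu[\nu_i\theta_{out,i}\le0]+\Pr\nolimits_{\nu'}[\nu'_i\theta_{out,i}\le0]\ge\tfrac12 .$$

Sum over $i$ and average over $\nu$. For some $\nu$, the count in (9) has expectation at least $d/4$, so the expected gap is at least $2\varepsilon$. This contradicts the guarantee of the algorithm.

On some MDP, therefore, more than $d^2/(44\alpha^2)$ trajectories reach an absorbing state in expectation. Each of them takes at least $n\ge\Gamma/3$ steps. The sample complexity on that MDP is at least

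$$\frac\Gamma3\cdot\frac{(Q/320)^2\,V^2}{44\cdot256^2\,\varepsilon^2}=c\,\frac{C^2l^2G^2M^3}{(1-\gamma)^6\varepsilon^2}$$

for a universal constant $c>0$. □
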